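\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\push}{\gg}
\newcommand{\pull}{\ll}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\F}{\mathcal{F}}
\newcommand{\DU}{D_{\mathrm{U}}}
\newcommand{\DBS}{D_{\mathrm{BS}}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Learning from What's Wrong in Quantum Networks:\\
Expectation Maximisation and Keyl's Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jeffrey's update rule decreases the Kullback-Leibler divergence between
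evidence and prediction. Applied to all components of a network at once, it
becomes Expectation Maximisation. We construct such a rule for
finite-dimensional quantum networks with positive definite parameters and
posteriors. Components may be reused, the evidence may be a quantum state, and
there is no step size. This gives quantum forms of the Baum-Eagon inequality and
of the Baum-Welch algorithm. What decreases is Keyl's divergence, and this is
forced. Consider the additive extensions of Kullback-Leibler divergence that are
antitone and logarithmically homogeneous in the prediction and that ignore
unobserved outcomes. Keyl's is the only one that Jeffrey's rule, or a fixed
damping of it, decreases in all networks. For Umegaki's relative entropy the
largest fraction of the step that is always safe is $1/n$, where $n$ counts the
uses of components. No extension that satisfies data processing permits more.
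\end{abstract}

\section{Introduction}

A learner whose prediction turns out wrong has to decide which part of the model
to blame. Each part can be corrected on the assumption that the others stay as
they are. One expects trouble when all these corrections are made together,
since the same error is then repaired many times over. In classical probability
there is a way of correcting for which this trouble never occurs. This paper
finds such a way in quantum probability, and shows that it dictates how the error
must be measured.

Our starting point is a theorem of Jacobs~\cite{Jacobs21}. A prior distribution
is pushed through a channel, the resulting prediction is compared with an
evidence distribution, and the prior is revised by Jeffrey's rule. The theorem
says that the Kullback-Leibler divergence between evidence and prediction goes
down. Pearl's rule, in contrast, makes the validity of the evidence go up. Jacobs
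calls this learning from what's wrong and from what's right. He asks which other
divergences are decreased, and mentions that one may update the channel too. As
Pinz\'on and Palamidessi~\cite{PinzonP25} explain, his theorem is a case of the
monotonicity of Expectation Maximisation~\cite{DempsterLR77}. That principle
applies to any network of distributions and channels. Every component is replaced
by its own posterior, all at the same time, however often it is used. The
Baum-Eagon inequality~\cite{BaumE67} and the Baum-Welch algorithm for hidden
Markov models~\cite{BaumPSW70} are instances.

In the quantum case both the rule and the divergence have to be chosen. The usual
candidates are the Petz map and Umegaki's relative entropy. We show that both
fail in networks, and we determine what works. All spaces are finite-dimensional,
and the parameters and posteriors in an update are positive definite. The results
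are as follows.
\begin{enumerate}
\item There is a quantum Jeffrey rule for arbitrary networks
(Theorem~\ref{JeffreyThm}). Each component is updated from its current value and
its own posterior, by a concave maximisation. For states a closed formula may be
used. The rule decreases a divergence $K$ that Keyl~\cite{Keyl06} found as a
large deviation rate in state estimation. When the output is measured, $K$ is
ordinary Kullback-Leibler divergence, so the likelihood of the data increases.
For states, the guaranteed gain cannot be improved uniformly in the size of the
network (Proposition~\ref{ExactProp}).

\item No other divergence will do (Theorem~\ref{UniqueThm}). Precisely, we list
four standard properties, shared by the divergences of Keyl, Umegaki and
Belavkin-Staszewski. If a divergence with these properties is decreased in all
networks by Jeffrey's rule, with or without a fixed damping, then it equals $K$.
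The proof only uses updates of one classical coin, on evidence that commutes with
the prediction. It therefore does not depend on our way of extending the rule.

\item Umegaki's relative entropy can be decreased at a price
(Theorem~\ref{DampingThm}). With $n$ uses of components, a fraction $1/n$ of the
step is safe. Every larger fraction can increase it, and the same holds for each
extension of Kullback-Leibler divergence that satisfies data processing.
\end{enumerate}

Most earlier work treats a single unknown state, used once and then measured.
Line search gives a monotone iteration~\cite{RehacekHKL07}, and a matrix form of
Cover's method has a convergence rate~\cite{LinCL21}. Murk, Tan, M\"uller and
\v{S}afr\'anek~\cite{MurkTMS26} prove that the Petz update increases the
likelihood in this situation, and give evidence for a variant with quantum
output. Updates of Petz form for two states, taken in turn, occur
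in~\cite{LinPSV23}. Closest in aim is the density operator Expectation
Maximisation of Vishnu \emph{et al.}~\cite{VishnuSKB25}, see
also~\cite{KimuraKH25}. Its lower bound comes from data processing, and ascent is
proved under additional conditions on the model. Our bound touches the objective
at the current parameters in every network. Its main tool, convexity of
log-determinants along matrix geodesics, is well known~\cite{SraH15}. We know of
no earlier simultaneous update for general quantum networks, and of no earlier
characterisation of Keyl's divergence through learning.

Section~\ref{PrelimSec} describes networks. Sections~\ref{PearlSec}
and~\ref{JeffreySec} treat Pearl's and Jeffrey's updating.
Section~\ref{UniqueSec} states the two theorems about other divergences, and
Section~\ref{HMMSec} applies the rule to hidden quantum Markov models. The longer
proofs are in the appendix.

\section{Preliminaries on states, networks and prediction}\label{PrelimSec}

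We write $X\geq 0$ and $X>0$ for positive semidefinite and positive definite
matrices. A \emph{state} is a matrix $\omega\geq 0$ of trace one. Diagonal states
are probability distributions. A \emph{predicate} is a matrix $p\geq 0$, and its
\emph{validity} in $\omega$ is $\omega\models p=\tr(\omega p)$. We do not insist
on $p\leq\one$, because the scale of a predicate plays no role in updating. For a
positive linear map $c$ between matrix algebras we write $c\push\omega$ for its
value at $\omega$ and $c\pull q$ for the value of its adjoint at $q$.

A \emph{network} consists of the following data.
\begin{itemize}
\item Finitely many \emph{boxes} $j$, each with a compact convex set $\Theta_j$
of positive semidefinite matrices. These are the possible parameters of the box.
\item \emph{Slots} $i=1,\ldots,n$. Slot $i$ holds box $j(i)$, and box $j$ is held
by $n_j\geq 1$ slots.
\item A positive linear map $c$ such that, for all parameters
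$\sigma_j\in\Theta_j$, the \emph{prediction}
\[ v(\sigma) \;=\; c\push\big(\sigma_{j(1)}\otimes\cdots\otimes\sigma_{j(n)}\big) \]
is a state.
\end{itemize}
The setting of~\cite{Jacobs21} has one slot and only diagonal matrices.

Every quantum circuit with unknown states, channels and measurements is a
network. A channel $\Phi$ is represented by its Choi matrix
$J=\sum_{k,l}\ket{k}\bra{l}\otimes\Phi(\ket{k}\bra{l})$. With
$\ket{\Omega}=\sum_k\ket{kk}$ one has
\[ \Phi(\omega) \;=\;
   (\bra{\Omega}\otimes\one)\,(\omega\otimes J)\,(\ket{\Omega}\otimes\one). \]
This is a completely positive function of $\omega\otimes J$. Using the formula
for each gate exhibits the output of the circuit as a completely positive
function of the tensor product of the Choi matrices, see~\cite{ChiribellaDP09}.
Classical channels have diagonal Choi matrices.

Throughout we assume that the current parameters $\sigma_j$ and the prediction
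$v(\sigma)$ are positive definite. The formula for $v(\rho)$ then gives a positive
definite matrix for all matrices $\rho_j>0$, whether or not they lie in
$\Theta_j$.

Two familiar extensions of Kullback-Leibler divergence are those of Umegaki and
of Belavkin and Staszewski. For a state $\tau$ and a matrix $v>0$ they are:
\[ \DU(\tau,v)=\tr\big(\tau(\ln\tau-\ln v)\big)
   \qquad\qquad
   \DBS(\tau,v)=\tr\big(\tau\ln(\tau^{1/2}v^{-1}\tau^{1/2})\big). \]
Hiai and Petz~\cite{HiaiP91} proved that $\DU\leq\DBS$. We also use that the
matrix logarithm is monotone and concave.

\begin{example}\label{SourceEx}
A source emits two qubits, independently and in the same unknown state. This is a
network with one box, two slots and $c$ the identity. We take as prior and as
evidence:
\[ \sigma=\diag\big(\tfrac45,\tfrac15\big)
   \qquad\qquad
   q=\ket{\psi}\bra{\psi}
   \quad\mbox{for}\quad
   \ket{\psi}=\tfrac{1}{\sqrt3}\big(\ket{00}+\ket{01}+\ket{10}\big). \]
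The validity is $\sigma\otimes\sigma\models q=\frac{8}{25}$. The evidence is
entangled, so it does not split into two observations of one qubit each.
\end{example}

\section{Pearl's updating in a network, increasing validity}\label{PearlSec}

We first describe what is passed back to a box and what the box does with it.
Jeffrey's updating will use the same two steps.

\subsection{Posteriors and free energy}

Fix a network, parameters $\sigma$, and a non-zero predicate $q$ on the output.
Put $S=\bigotimes_i\sigma_{j(i)}$. The \emph{joint posterior} is the state
\[ \Pi \;=\; \frac{S^{1/2}\,(c\pull q)\,S^{1/2}}{v(\sigma)\models q}. \]
The \emph{posterior} $\pi_j$ of box $j$ is the average of the marginals of $\Pi$
at the slots that hold $j$. Classically, $n_j\pi_j$ is the table of expected
counts. For a candidate parameter $\rho_j>0$ we define a ratio and a \emph{free
energy}:
\[ \rho_j/\sigma_j \;=\; \sigma_j^{-1/2}\rho_j\,\sigma_j^{-1/2}
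   \qquad\qquad
   \F_j(\rho_j) \;=\; \tr\big(\pi_j\ln(\rho_j/\sigma_j)\big). \]
The function $\F_j$ is concave and $\F_j(\sigma_j)=0$. It is a weighted trace of
the relative operator entropy of Fujii and Kamei~\cite{FujiiK89}.

\begin{lemma}\label{SplitLem}
Let $\rho_j>0$ for each $j$, and put
$A=\bigotimes_i(\rho_{j(i)}/\sigma_{j(i)})$. There are finitely many real numbers
$\theta_k$ and matrices $B_k\geq 0$ with
\[ v(\sigma)=\textstyle\sum_k B_k
   \qquad\qquad
   v(\rho)=\sum_k e^{\theta_k}B_k, \]
such that the probabilities $\beta_k=\tr(B_kq)/(v(\sigma)\models q)$ satisfy
\[ \textstyle\sum_k\beta_k\theta_k=\sum_j n_j\F_j(\rho_j)
   \qquad\qquad
   \sum_k\beta_ke^{-\theta_k}=\tr(\Pi A^{-1}). \]
\end{lemma}

\begin{proof}
Take the spectral decomposition $A=\sum_ke^{\theta_k}Q_k$ and put
$B_k=c\push(S^{1/2}Q_kS^{1/2})$. The first two equations hold since
$\sum_kQ_k=\one$ and $S^{1/2}AS^{1/2}=\bigotimes_i\rho_{j(i)}$. Next,
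$\beta_k=\tr(\Pi Q_k)$. This gives the last equation, and also
$\sum_k\beta_k\theta_k=\tr(\Pi\ln A)$. Finally, $\ln A$ is the sum over $i$ of
$\ln(\rho_{j(i)}/\sigma_{j(i)})$ acting on slot $i$.
\end{proof}

The next lemma concerns one box, so we drop the index $j$.

\begin{lemma}\label{BoxLem}
Assume $\pi>0$.
\begin{enumerate}
\item The free energy has a unique maximiser $\sigma'$ among the positive definite
elements of $\Theta$. In particular $\F(\sigma')>0$ unless $\sigma'=\sigma$.

\item Let $\Theta$ be the set of all states. In a basis with $\sigma=\diag(s_k)$
define
\begin{equation}\label{ClosedEqn}
\widehat\sigma_{kl} \;=\; \frac{2\sqrt{s_ks_l}}{s_k+s_l}\cdot\pi_{kl}.
\end{equation}
Then $\widehat\sigma$ is a positive definite state and
$\F(\widehat\sigma)=\DBS(\widehat\sigma,\sigma)\geq\DU(\widehat\sigma,\sigma)$.

\item Both $\rho=\sigma'$ and $\rho=\widehat\sigma$ satisfy
\begin{equation}\label{InverseEqn}
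\tr\big(\pi\,(\rho/\sigma)^{-1}\big)\;\leq\;1.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ with $\pi\geq\varepsilon\one$. Then
\[ \F(\rho) \;=\; \tr\big((\pi-\varepsilon\one)\ln(\rho/\sigma)\big)
   \;+\;\varepsilon\ln\det(\rho/\sigma). \]
The first term is concave and bounded above on $\Theta$. The second is strictly
concave and tends to $-\infty$ at singular matrices. This proves the first point.
With $A=\sigma'/\sigma$ we have
$\F((1-t)\sigma'+t\sigma)=\tr(\pi\ln((1-t)A+t\one))$. The derivative at $t=0$ is
$\tr(\pi A^{-1})-1$. It cannot be positive, so $\sigma'$
satisfies~\eqref{InverseEqn}.

Now let $A=\widehat\sigma/\sigma$. Its entries are $2\pi_{kl}/(s_k+s_l)$, so
\[ A=2\int_0^\infty e^{-u\sigma}\pi\,e^{-u\sigma}\dd u>0
   \qquad\mbox{and}\qquad
   \sigma A+A\sigma=2\pi. \]
Hence $\tr(\pi f(A))=\tr(\sigma Af(A))$ for every function $f$. Taking $f(x)=1$
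gives $\tr\widehat\sigma=1$. Taking $f(x)=1/x$ gives equality
in~\eqref{InverseEqn}. Taking $f=\ln$ gives
$\F(\widehat\sigma)=\tr(\sigma A\ln A)$. For
$Y=\sigma^{-1/2}\widehat\sigma^{1/2}$ we have $A\ln A=Y\ln(Y^*Y)Y^*$ and
$Y^*\sigma Y=\widehat\sigma$. So this last trace is
$\DBS(\widehat\sigma,\sigma)$.
\end{proof}

To \emph{update with $q$} means to replace every $\sigma_j$ by $\sigma_j'$, all at
once. For a box that ranges over all states one may use $\widehat\sigma_j$
instead. In a classical network the update of a distribution is its posterior,
and the update of a channel is its table of expected counts, normalised for each
input.

\subsection{A quantum Baum-Eagon inequality}

\begin{theorem}[Pearl's update]\label{PearlThm}
In every network, for all matrices $\rho_j>0$,
\[ v(\rho)\models q \;\;\geq\;\;
   \exp\Big(\textstyle\sum_jn_j\F_j(\rho_j)\Big)\cdot\big(v(\sigma)\models q\big). \]
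In particular, let $\sigma>0$ be a state and $q\neq 0$ a predicate on $n$ copies
of its space. Then the state~\eqref{ClosedEqn} satisfies
\[ \widehat\sigma^{\otimes n}\models q \;\;\geq\;\;
   e^{\,n\DU(\widehat\sigma,\sigma)}\cdot\big(\sigma^{\otimes n}\models q\big). \]
\end{theorem}

\begin{proof}
By Lemma~\ref{SplitLem} the quotient of the two validities is
$\sum_k\beta_ke^{\theta_k}$. By Jensen's inequality this is at least
$\exp(\sum_k\beta_k\theta_k)$. The second claim follows by Lemma~\ref{BoxLem} if
$\pi>0$. Otherwise apply it to $q+\varepsilon\one$ and let $\varepsilon\to0$.
\end{proof}

For diagonal $\sigma$ and $q$, the validity $\sigma^{\otimes n}\models q$ is an
arbitrary homogeneous polynomial with non-negative coefficients, and
$\sigma\mapsto\widehat\sigma$ is the growth transformation of~\cite{BaumE67}.

\begin{example}
In Example~\ref{SourceEx} the joint posterior is the pure state with vector
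$\frac{1}{\sqrt6}(2\ket{00}+\ket{01}+\ket{10})$. The off-diagonal factor
in~\eqref{ClosedEqn} is $\frac45$. Thus
\[ \pi=\frac16\begin{pmatrix}5&2\\2&1\end{pmatrix}
   \qquad\qquad
   \widehat\sigma=\frac1{30}\begin{pmatrix}25&8\\8&5\end{pmatrix}. \]
The validity rises from $\frac8{25}=0.32$ to $\frac{601}{900}\approx0.67$.
\end{example}

The free energy is exactly what a box can count on if it does not know the
network. The proof of this fact is in the appendix.

\begin{proposition}\label{ExactProp}
Let $\sigma,\pi,\rho$ be positive definite states. Then
\[ \inf\;\frac1n\ln\frac{\rho^{\otimes n}\models q}{\sigma^{\otimes n}\models q}
   \;=\;\tr\big(\pi\ln(\rho/\sigma)\big), \]
where the infimum is over all $n$ and all predicates $q$ on $n$ copies that give
posterior $\pi$.
\end{proposition}

Thus a choice of $\rho>0$, based on $\sigma$ and $\pi$ alone, never lowers the
validity if and only if $\F(\rho)\geq0$. The choice $\sigma'$ is the only one with
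the best guarantee.

\begin{remark}
The Petz update takes $\rho=\pi$. This is not safe in networks. For the prior of
Example~\ref{SourceEx} and
$\pi=\frac15\left(\begin{smallmatrix}4&2r\\2r&1\end{smallmatrix}\right)$ with
$0<r<1$ we get
\[ \F(\pi)=\big(\tfrac12+\tfrac{2r}5\big)\ln(1+r)
          +\big(\tfrac12-\tfrac{2r}5\big)\ln(1-r). \]
This is negative for $r$ close to $1$. By Proposition~\ref{ExactProp}, the Petz
update then lowers the validity of some predicate with posterior $\pi$.
Formula~\eqref{ClosedEqn} replaces the geometric mean $\sqrt{s_ks_l}$ in the Petz
map by the harmonic mean. Recovery maps built from other means are studied, for
different purposes, in~\cite{ScandiADS23}.
\end{remark}

\section{Jeffrey's updating in a network, decreasing divergence}\label{JeffreySec}

The evidence is now a state $\tau$ on the output space. Classically, Jeffrey's
update with $\tau$ is Pearl's update with the quotient of $\tau$ by the
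prediction~\cite{Jacobs21}. We need a quantum version of this quotient. It will be
the negative gradient of a divergence.

\subsection{Keyl's divergence and its error predicate}

For $u>0$ let $P_u$ project onto the eigenvectors of $\tau$ with eigenvalue above
$u$. Write $\det_P(v)$ for the determinant of $PvP$ on the range of a projection
$P$, with value $1$ if $P=0$. For $v>0$, \emph{Keyl's divergence}~\cite{Keyl06} is
\[ K(\tau,v) \;=\; \tr(\tau\ln\tau)-\int_0^1\ln{\det}_{P_u}(v)\dd u. \]
To compute it, choose an eigenbasis of $\tau$ with eigenvalues
$\tau_1\geq\cdots\geq\tau_d$. Write $v=bb^*$, with $b$ lower triangular and
$b_{kk}>0$, and put $\delta_k=b_{kk}^2$. The leading principal minors of $v$ are
the products $\delta_1\cdots\delta_k$. Hence
\begin{equation}\label{CholeskyEqn}
K(\tau,v) \;=\; \sum_k\tau_k\ln\frac{\tau_k}{\delta_k}.
\end{equation}
If $v$ is a state then $\sum_k\delta_k\leq1$, with equality only for diagonal $b$.
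So $K(\tau,v)\geq0$, with equality only for $v=\tau$. If $\tau$ and $v$ commute,
then~\eqref{CholeskyEqn} is their Kullback-Leibler divergence.

The \emph{error predicate} is the negative gradient of $K(\tau,-)$ at $v$:
\begin{equation}\label{ErrorEqn}
q \;=\; \int_0^1(P_uvP_u)^{-1}\dd u,
\end{equation}
where each inverse is taken on the range of $P_u$. It satisfies $q\geq0$ and
$\tr(vq)=\int_0^1\tr P_u\dd u=1$. If $\tau$ and $v$ commute, then $q=\tau v^{-1}$.

\subsection{The decrease}

\emph{Jeffrey's update} with evidence $\tau$ is the update of
Section~\ref{PearlSec} with the predicate~\eqref{ErrorEqn}, taken at
$v=v(\sigma)$. We call $\sigma$ \emph{stationary} for a function on
$\prod_j\Theta_j$ if no direction that points into this set has a negative
derivative.

\begin{theorem}[Jeffrey's update]\label{JeffreyThm}
Take any network and any evidence state $\tau$, and form the posteriors with the
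error predicate~\eqref{ErrorEqn}. For all matrices $\rho_j>0$,
\begin{equation}\label{BoundEqn}
K\big(\tau,v(\sigma)\big)-K\big(\tau,v(\rho)\big)
   \;\geq\;\sum_jn_j\F_j(\rho_j).
\end{equation}
If all posteriors are positive definite, then Jeffrey's update satisfies
$K(\tau,v(\sigma'))\leq K(\tau,v(\sigma))$, with equality only if $\sigma$ is
stationary for $K(\tau,v(-))$.
\end{theorem}

\begin{proof}
Take $\theta_k$ and $B_k$ from Lemma~\ref{SplitLem} and put
$w_t=\sum_ke^{t\theta_k}B_k$. Fix a projection $P$ and write each $PB_kP$ as a sum
of matrices $aa^*$ of rank one. The Cauchy-Binet formula expresses $\det_P(w_t)$
as a finite sum of exponential functions of $t$, with non-negative coefficients.
By H\"older's inequality the logarithm of such a sum is convex. Hence
$g(t)=K(\tau,w_t)$ is concave, and
\[ g(0)-g(1)\;\geq\;-g'(0)\;=\;\sum_k\theta_k\tr(B_kq)
   \;=\;\sum_jn_j\F_j(\rho_j). \]
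This is~\eqref{BoundEqn}. By Lemma~\ref{BoxLem} the right-hand side is positive at
$\rho=\sigma'$, unless $\sigma'=\sigma$. Inequality~\eqref{BoundEqn} holds on a
neighbourhood of $\sigma$, with equality at $\sigma$. So its two sides have the
same derivative there. If $\sigma'=\sigma$, then $\sigma$ maximises the right-hand
side over the parameter set, and so it is stationary.
\end{proof}

\begin{remark}
Classically, a decrease of divergence is an increase of a multinomial likelihood,
see~\cite{JacobsS23}. Keyl's divergence has the same reading. Suppose all $m\tau_k$
are integers, and put $\tau_{d+1}=0$. Let $\phi$ be the tensor product of
$m(\tau_k-\tau_{k+1})$ copies of the unit vector $e_1\wedge\cdots\wedge e_k$, for
$k=1,\ldots,d$, where the $e_k$ form the ordered eigenbasis. Then
\[ v^{\otimes m}\models\ket{\phi}\bra{\phi}
   \;=\;\textstyle\prod_k\delta_k^{m\tau_k}
   \;=\;e^{m\tr(\tau\ln\tau)}\cdot e^{-mK(\tau,v)}. \]
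Up to a factor independent of $v$, this is the likelihood that Keyl's measurement
on $m$ copies of $v$ returns the estimate $\tau$.
\end{remark}

\section{Jeffrey's updating and other divergences}\label{UniqueSec}

One may suspect that a different extension of Jeffrey's rule would decrease a more
familiar divergence. To test this we look at situations where the classical rule
already says what to do.

A \emph{coin network} has a single box, a distribution on $\{0,1\}$, which is used
$n$ times. It is given by a state $c(x)$ for each string $x\in\{0,1\}^n$. Let $|x|$
be the number of ones in $x$. If the coin gives $1$ with probability $r$, the
prediction is
\[ v(r)=\sum_xr^{|x|}(1-r)^{n-|x|}\,c(x). \]
Suppose that the evidence $\tau$ commutes with $v=v(r)$. Then the joint posterior
and the posterior probability of $1$ are
\begin{equation}\label{CoinEqn}
\Pi(x)=r^{|x|}(1-r)^{n-|x|}\tr\big(c(x)\,\tau v^{-1}\big)
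\qquad\qquad
m=\frac1n\sum_x|x|\,\Pi(x).
\end{equation}
This $\Pi$ is the classical Jeffrey update, after measuring in a common eigenbasis
of $\tau$ and $v$. The Petz map gives the same $\Pi$, and so does the gradient of
$\DU$. Jeffrey's rule replaces $r$ by $m$.

We often specify a coin network by matrices $C(x)\geq0$ of trace less than one.
They are \emph{completed} to states $c(x)=C(x)\oplus(1-\tr C(x))$, on a space with
one more dimension.

\begin{example}\label{CoinEx}
Toss a fair coin twice, and complete the matrices $C(01)=C(10)=0$ and
\[ C(00)=\frac1{1000}\begin{pmatrix}9&30\\30&100\end{pmatrix}
   \qquad\qquad
   C(11)=\frac1{1000}\begin{pmatrix}1&-30\\-30&900\end{pmatrix}. \]
The prediction is $\diag(\frac1{400},\frac14,\frac{299}{400})$. For the evidence
$\tau=\diag(1,0,0)$ we get $m=\frac1{10}$. The divergences are, to two decimals:
\begin{center}
\begin{tabular}{c||c|c|c}
 & $r$ & $K(\tau,v(r))$ & $\DU(\tau,v(r))$ \\
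\hline\hline
prior & $0.5$ & $5.99$ & $5.99$ \\
half a Jeffrey step & $0.3$ & $5.40$ & $5.66$ \\
full Jeffrey step & $0.1$ & $4.92$ & $6.76$
\end{tabular}
\end{center}
The full step increases Umegaki's relative entropy. Half a step decreases it.
\end{example}

\subsection{Only one divergence is decreased}

Consider real-valued functions $E(\tau,v)$ of a state $\tau$ and a matrix $v>0$,
defined in all dimensions. We use four properties.
\begin{itemize}
\item[(E1)] If $\tau$ and $v$ commute, then $E(\tau,v)=\tr(\tau(\ln\tau-\ln v))$.
\item[(E2)] If $v\leq\lambda w$ for a number $\lambda>0$, then
$E(\tau,v)\geq E(\tau,w)-\ln\lambda$.
\item[(E3)] $E(\tau\oplus0,\,v\oplus a)=E(\tau,v)$ for every number $a>0$.
\item[(E4)] $E(\tau^{\otimes m},v^{\otimes m})=m\,E(\tau,v)$.
\end{itemize}
Property (E2) says that $E$ is antitone in $v$ and that
$E(\tau,\lambda v)=E(\tau,v)-\ln\lambda$. It implies continuity in $v$.

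All four properties hold for $\DU$ and $\DBS$. For $K$ the first three are
immediate from the definition. For (E4), order the product basis by decreasing
eigenvalue of $\tau^{\otimes m}$, and break ties lexicographically. Then
$b^{\otimes m}$ is lower triangular, and~\eqref{CholeskyEqn} applies.

We allow many variations of Jeffrey's rule. A \emph{coin rule} is a function
$U\colon(0,1)\to(0,1)$ with $U(\frac12)=\frac12$, which is continuous at $\frac12$
and not constant on any neighbourhood of $\frac12$. It turns a fair coin with
posterior $m$ into a coin with bias $U(m)$. Jeffrey's rule is $U(m)=m$. Its damping
by a fixed $t\in(0,1]$ is $U(m)=\frac{1-t}{2}+tm$. We call $U$ \emph{safe} for $E$
if
\[ E\big(\tau,v(U(m))\big)\;\leq\;E\big(\tau,v(\tfrac12)\big) \]
for all coin networks and all $\tau$ such that $v(\frac12)>0$ commutes with $\tau$
and the posterior~\eqref{CoinEqn} satisfies $0<m<1$.

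\begin{theorem}[Uniqueness]\label{UniqueThm}
Let $E$ satisfy (E1)--(E4). There is a coin rule that is safe for $E$ if and only
if $E=K$.

If $E$ is only assumed to satisfy (E1)--(E3), then there is a safe coin rule if and
only if $E\leq K$.
\end{theorem}

Together with Theorem~\ref{JeffreyThm} this gives a dichotomy under (E1)--(E4). For
Keyl's divergence a full step is safe in every quantum network. For any other
divergence no fixed fraction of a step is safe, even for one classical coin. It is
essential here that the rule sees only the posterior. A rule that evaluates the
whole network, as in a line search, can avoid an increase of any divergence.

\subsection{The price of data processing}

A divergence satisfies \emph{data processing} if it does not increase when one
quantum channel is applied to both of its arguments. Umegaki's relative entropy
has this property. Its error predicate, the negative gradient in $v$, is
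\begin{equation}\label{UmegakiEqn}
q \;=\; \int_0^\infty(v+u)^{-1}\,\tau\,(v+u)^{-1}\dd u.
\end{equation}
Again $q\geq0$ and $\tr(vq)=1$. We now let the damping depend on the number of
slots.

\begin{theorem}[Damping]\label{DampingThm}
\mbox{}
\begin{enumerate}
\item Take any network with $n$ slots and any evidence state $\tau$, and form the
posteriors with~\eqref{UmegakiEqn}. Let each $\rho_j>0$
satisfy~\eqref{InverseEqn}, as the updates of Lemma~\ref{BoxLem} do. Then, for
$0\leq t\leq1/n$,
\[ \DU\big(\tau,\,v((1-t)\sigma+t\rho)\big)\;\leq\;\DU\big(\tau,v(\sigma)\big). \]

\item Let $n\geq2$ and $1/n<t\leq1$. There is a coin network with $n$ slots and
output space $\mathbb{C}^3$, with a coin $\sigma$ and evidence that commutes with
the prediction, such that the step $\sigma\mapsto(1-t)\sigma+t\pi$ strictly
increases every divergence that satisfies (E1) and data processing.
\end{enumerate}
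\end{theorem}

For one state and one quantum channel, so $n=1$, no damping is needed. The map
$\tau\mapsto\widehat\sigma$ given by~\eqref{UmegakiEqn} and~\eqref{ClosedEqn} is
then itself a quantum channel, by the integral formula in the proof of
Lemma~\ref{BoxLem}. It extends Bayesian inversion, and for $\tau>0$ the first point
is Jacobs' theorem for this inverse. The conflict with data processing starts at
$n=2$.

\section{Application to hidden quantum Markov models}\label{HMMSec}

\subsection{A quantum Baum-Welch algorithm}

A hidden quantum Markov model has an initial state $\alpha_0$, here taken to be
known, and a completely positive map $\Phi_y$ for each output symbol $y$. The sum
of these maps preserves the trace. Such models have been trained by local search
and by gradient methods~\cite{SrinivasanGB18,AdhikarySGB20}. Running the model for
$n$ steps is a network with one box and $n$ slots. The parameter is the direct sum
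of the Choi matrices $J_y$, which we assume positive definite.

Given an observed string $y_1\cdots y_n$, push the state forward and pull the
predicate $p_n=\one$ backward:
\[ \alpha_i=\Phi_{y_i}\push\alpha_{i-1}
   \qquad\qquad
   p_{i-1}=\Phi_{y_i}\pull p_i. \]
The likelihood is $L=\tr(J_{y_i}(\alpha_{i-1}^T\otimes p_i))$, for any $i$. It
follows that $n\pi$ is the direct sum of the matrices of expected counts
\[ N_y \;=\; \frac1L\,J_y^{1/2}
   \Big(\sum_{i\,:\,y_i=y}\alpha_{i-1}^T\otimes p_i\Big)J_y^{1/2}. \]
By Theorem~\ref{JeffreyThm}, new Choi matrices $J'_y>0$ give a likelihood $L'$ with
\[ \ln L'-\ln L\;\geq\;\sum_y\tr\big(N_y\ln(J'_y/J_y)\big). \]
If all $N_y>0$, the update maximises the right-hand side under the linear
constraint of trace preservation. It takes one forward pass, one backward pass, and
one concave maximisation whose size does not depend on $n$. For diagonal matrices
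it is the Baum-Welch step. The same method applies to several strings, and to
several circuits that share their gates, as in gate set
tomography~\cite{NielsenGRSYB21}. One adds the inequalities, and thereby the
expected counts.

\subsection{Iterating with pseudo-counts}

Posteriors can be singular. The classical remedy of adding pseudo-counts carries
over, for any network. Fix $\eta>0$, replace $n_j\pi_j$ by $n_j\pi_j+\eta\one$ in
the free energy, and put
\[ G(\sigma)=K\big(\tau,v(\sigma)\big)-\eta\sum_j\ln\det\sigma_j. \]

\begin{proposition}
Start from positive definite parameters and prediction. Jeffrey's update with
pseudo-counts is always defined and never increases $G$. Every limit point of its
iterates is positive definite and stationary for $G$. If $n=1$, the iterates
converge to the unique minimiser of $G$.
\end{proposition}

\begin{proof}
Since $\ln\det\rho_j-\ln\det\sigma_j=\tr\ln(\rho_j/\sigma_j)$,
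inequality~\eqref{BoundEqn} gives
\[ G(\sigma)-G(\rho)\;\geq\;
   H_\sigma(\rho):=\sum_j\tr\big((n_j\pi_j+\eta\one)\ln(\rho_j/\sigma_j)\big). \]
The update maximises $H_\sigma$. It exists by Lemma~\ref{BoxLem}, and it does not
increase $G$. As $K\geq0$ and the $\Theta_j$ are bounded, $G$ is bounded below and
all determinants stay away from zero. The successive decreases of $G$ tend to zero.
For each fixed positive definite $\rho\in\prod_j\Theta_j$, they bound
$H_\sigma(\rho)$ from above along the iterates. By continuity, a limit point
$\sigma^*$ satisfies $H_{\sigma^*}(\rho)\leq0=H_{\sigma^*}(\sigma^*)$. So it is
stationary, as in the proof of Theorem~\ref{JeffreyThm}. For $n=1$ the function $G$
is strictly convex, so its only stationary point is its minimiser.
\end{proof}

\section{Concluding remarks}

Kullback-Leibler divergence satisfies data processing, and it is decreased when all
parts of a network apply Jeffrey's rule together. No quantum extension has both
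properties. Umegaki's relative entropy keeps the first. Keyl's divergence keeps the
second, and under (E1)--(E4) it is the only one that does.

The results need positive definite parameters, so they do not cover exactly pure
states or unitary gates. For more than one slot we have not proved convergence to a
global optimum, which fails already classically. We do not know whether the update
of a channel can be given by a closed formula like~\eqref{ClosedEqn}.

\appendix
\section{Appendix}

We prove Theorem~\ref{UniqueThm} through three lemmas. The proofs of
Theorem~\ref{DampingThm} and Proposition~\ref{ExactProp} come afterwards.

The idea of the first lemma is that a small change of a coin has a large effect when
the coin is used often. A step of order $1/n$ can move the prediction a fixed
distance, while the gain that the free energy guarantees tends to zero.

\begin{lemma}\label{TangentLem}
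Let $E$ satisfy (E1)--(E3) and have a safe coin rule. Let $B_k\geq0$ be finitely
many matrices whose sum $w$ is positive definite and commutes with $\tau$. Put
$\beta_k=\tr(B_k\,\tau w^{-1})$. Then, for all real numbers $\theta_k$,
\[ E\Big(\tau,\sum_ke^{\theta_k}B_k\Big)\;\leq\;E(\tau,w)-\sum_k\beta_k\theta_k. \]
\end{lemma}

\begin{proof}
The $\beta_k$ are non-negative and add up to one. Adding a constant to all
$\theta_k$ changes both sides by the same amount. So we may assume
$\sum_k\beta_k\theta_k=0$.

Let $U$ be the safe rule. We let $m$ tend to $\frac12$ along a sequence in
$[\frac14,\frac34]$ on which $r=U(m)\neq\frac12$. Then $s=\ln\frac{r}{1-r}$ is
non-zero and tends to zero. Put
\[ M=1+4\max_k|\theta_k| \qquad\qquad
   n=\big\lceil M/|s|\big\rceil \qquad\qquad
   a_k=nm+\theta_k/s. \]
Since $|\theta_k/s|\leq n/4$, we have $0\leq a_k\leq n$. Choose a distribution
$\mu_k$ on $\{0,1\}^n$ under which $|x|$ has mean $a_k$ and takes only the values
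$\lfloor a_k\rfloor$ and $\lceil a_k\rceil$. Fix $0<\kappa<1/\tr w$, and complete
\[ C(x)=\kappa\sum_k\mu_k(x)B_k \]
to a coin network. The evidence is $\tau\oplus0$.

The first block of $v(\frac12)$ is $2^{-n}\kappa w$. So the prediction is positive
definite and commutes with the evidence. By~\eqref{CoinEqn} the joint posterior is
$\sum_k\beta_k\mu_k$. The posterior of the coin is therefore
$\frac1n\sum_k\beta_ka_k=m$, and the rule chooses the bias $r$. The first block of
$v(r)$ is
\[ \kappa(1-r)^n\sum_k\Big(\sum_x\mu_k(x)e^{s|x|}\Big)B_k
   \;\leq\;\kappa(1-r)^ne^{snm+|s|}\sum_ke^{\theta_k}B_k. \]
Safety, together with (E2) and (E3), now gives
\[ E\Big(\tau,\sum_ke^{\theta_k}B_k\Big)
   \;\leq\;E(\tau,w)+n\ln\big(2(1-r)\big)+snm+|s|. \]
We have $2(1-r)=e^{-s/2}/\cosh(s/2)\leq e^{-s/2}$. So the last three terms add up to
at most $ns(m-\frac12)+|s|$. This tends to zero, because $n|s|\leq M+|s|$.
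\end{proof}

\begin{lemma}\label{UpperLem}
If $E$ satisfies (E1)--(E3) and has a safe coin rule, then $E\leq K$.
\end{lemma}

\begin{proof}
Fix $\tau$ and $v$, and take the basis and the factorisation $v=bb^*$
of~\eqref{CholeskyEqn}. Write $b_k$ for the columns of $b$, and put
$\Delta=\diag(\delta_k)$ and $H=\diag(1,2,\ldots,d)$. For large $T$ define
\[ B_k=e^{Tk}\,b_kb_k^* \qquad\qquad \theta_k=-Tk \qquad\qquad(1\leq k\leq d). \]
Then $\sum_{k\geq1}e^{\theta_k}B_k=v$ and $\sum_{k\geq1}B_k=be^{TH}b^*$. The matrix
$e^{-TH/2}be^{TH/2}$ has entries $b_{lk}e^{-T(l-k)/2}$. As $b$ is lower triangular,
this matrix is $\Delta^{1/2}+O(e^{-T/2})$. So there is a number
$0\leq\varepsilon=O(e^{-T/2})$ with
\[ be^{TH}b^*\;\leq\;w:=(1+\varepsilon)\,\Delta e^{TH}. \]
Let $B_0=w-be^{TH}b^*$ and $\theta_0=-T(d+1)$. The matrix $w=\sum_{k\geq0}B_k$ is
diagonal, so Lemma~\ref{TangentLem} applies. We compute its terms.

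Since $0\leq B_0\leq w=O(e^{Td})$, the sum $\sum_{k\geq0}e^{\theta_k}B_k$ tends to
$v$. By (E1) and~\eqref{CholeskyEqn},
\[ E(\tau,w)=K(\tau,v)-T\sum_kk\,\tau_k-\ln(1+\varepsilon). \]
For $k\geq1$,
\[ \beta_k=\frac1{1+\varepsilon}\sum_{l\geq k}
   \frac{\tau_l\,|b_{lk}|^2}{\delta_l}\,e^{-T(l-k)}=\tau_k+O(e^{-T/2}), \]
and hence $\beta_0=O(e^{-T/2})$. Thus
$-\sum_{k\geq0}\beta_k\theta_k=T\sum_kk\,\tau_k+O(Te^{-T/2})$. The terms linear in
$T$ cancel. Letting $T\to\infty$ and using continuity of $E$ gives
$E(\tau,v)\leq K(\tau,v)$.
\end{proof}

The opposite bound does not involve learning. It combines the pinching
method~\cite{Hayashi02} with a limit computed by Audenaert and
Datta~\cite{AudenaertD15}, see also~\cite{LipkaCRTK24}. We include the argument for
completeness.

\begin{lemma}\label{LowerLem}
If $E$ satisfies (E1), (E2) and (E4), then $E\geq K$.
\end{lemma}

\begin{proof}
Let $P$ range over the $\nu$ eigenprojections of $\tau$, and put $w=\sum_PPvP$. This
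matrix commutes with $\tau$. The Cauchy-Schwarz inequality gives $v\leq\nu w$, so
$E(\tau,v)\geq E(\tau,w)-\ln\nu$.

Fix $0<s<1$, and put $\gamma=\frac{1-s}{2s}$ and $X=\tau^\gamma v\tau^\gamma$. By
(E1) and Jensen's inequality,
\[ e^{-sE(\tau,w)}\;\leq\;\tr(\tau^{1-s}w^s)
   \;=\;\sum_P\tr\big((PXP)^s\big)\;\leq\;\nu\tr(X^s). \]
The last step uses that the ordered eigenvalues of a compression of $X$ are at most
those of $X$. Hence
\[ E(\tau,v)\;\geq\;-\tfrac1s\ln\tr(X^s)-\big(1+\tfrac1s\big)\ln\nu. \]
Apply this to $\tau^{\otimes m}$ and $v^{\otimes m}$. Then $\tr(X^s)$ is raised to
the power $m$, while $\nu\leq(m+1)^d$. Dividing by $m$ and using (E4), we obtain in
the limit
\begin{equation}\label{RenyiEqn}
E(\tau,v)\;\geq\;-\tfrac1s\ln\tr(X^s).
\end{equation}

It remains to let $s\to0$. Order the eigenspaces of $\tau$ by decreasing eigenvalue.
Factorise $v=L\Delta L^*$, with $\Delta$ block diagonal and $L$ block lower triangular
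with identity blocks on the diagonal. Choose bases of the eigenspaces that diagonalise
$\Delta$, and put $b=L\Delta^{1/2}$. This is a factorisation as
in~\eqref{CholeskyEqn}, and an off-diagonal entry $b_{lk}$ vanishes unless
$\tau_l<\tau_k$. The matrix $X$ has the same eigenvalues as $b^*\tau^{2\gamma}b$. By
concavity of $x\mapsto x^s$, the sum of their $s$-th powers is at most the
corresponding sum for the diagonal entries. So, as $s\to0$ and $\gamma\to\infty$,
\[ \tr(X^s)\;\leq\;\sum_k\Big(\sum_l\tau_l^{2\gamma}|b_{lk}|^2\Big)^s
   \;=\;\sum_{k\,:\,\tau_k>0}\tau_k^{1-s}\big(\delta_k+o(1)\big)^s
   \;=\;1-sK(\tau,v)+o(s). \]
Substituting this in~\eqref{RenyiEqn} gives $E(\tau,v)\geq K(\tau,v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{UniqueThm}]
A safe coin rule gives $E\leq K$, by Lemma~\ref{UpperLem}. Conversely, assume
$E\leq K$. If $\tau$ commutes with $v(\frac12)$, then Theorem~\ref{JeffreyThm} and
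(E1) give
\[ E\big(\tau,v(m)\big)\;\leq\;K\big(\tau,v(m)\big)
   \;\leq\;K\big(\tau,v(\tfrac12)\big)\;=\;E\big(\tau,v(\tfrac12)\big). \]
So Jeffrey's rule is safe. Under (E4), Lemma~\ref{LowerLem} shows that $E\leq K$ is
equivalent to $E=K$.
\end{proof}

The first part of the next proof rests on a convexity property of inverses that goes
back to Ando~\cite{Ando79}. Yu~\cite{Yu10} uses a related property to update the
classical weights of an optimal design.

\begin{proof}[Proof of Theorem~\ref{DampingThm}]
For the first point, apply Lemma~\ref{SplitLem} to the damped parameters
$(1-t)\sigma+t\rho$. Put
\[ v=\textstyle\sum_kB_k \qquad\qquad v'=\sum_ke^{\theta_k}B_k
   \qquad\qquad w=\sum_ke^{-\theta_k}B_k. \]
For $u\geq0$ we have
\[ \begin{pmatrix}v'+u&v+u\\v+u&w+u\end{pmatrix}
   =\sum_k\begin{pmatrix}e^{\theta_k}&1\\1&e^{-\theta_k}\end{pmatrix}\otimes B_k
   +u\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes\one\;\geq\;0. \]
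Taking the Schur complement gives $(v+u)(v'+u)^{-1}(v+u)\leq w+u$, that is,
\begin{equation}\label{SchurEqn}
(v'+u)^{-1}-(v+u)^{-1}\;\leq\;(v+u)^{-1}(w-v)(v+u)^{-1}.
\end{equation}
The integral of the left-hand side over $u\geq0$ is $\ln v-\ln v'$. Taking the trace
against $\tau$, and using~\eqref{UmegakiEqn} and Lemma~\ref{SplitLem}, we get
\[ \DU(\tau,v')-\DU(\tau,v)\;\leq\;\tr(wq)-1\;=\;\tr(\Pi A^{-1})-1. \]
Here $A=\prod_i((1-t)\one+tA_i)$, where $A_i$ is $\rho_{j(i)}/\sigma_{j(i)}$ acting on
slot $i$. The $A_i$ commute and $nt\leq1$. Two applications of the weighted inequality
of arithmetic and geometric means give
\[ A^{-1}\;\leq\;\prod_iA_i^{-t}\;\leq\;(1-nt)\one+t\sum_iA_i^{-1}. \]
Finally, by~\eqref{InverseEqn},
\[ \sum_i\tr(\Pi A_i^{-1})
   \;=\;\sum_jn_j\tr\big(\pi_j(\rho_j/\sigma_j)^{-1}\big)\;\leq\;n. \]
So $\tr(\Pi A^{-1})\leq1$, as required.

For the second point, take coins $\sigma=(1-\varepsilon^2,\varepsilon^2)$ and
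$\pi=(1-\varepsilon,\varepsilon)$. For $a=0,1$ put $z_a=(1-t+t\pi_a/\sigma_a)^n$. Then
$\pi_0/z_0=1+(nt-1)\varepsilon+O(\varepsilon^2)$. As $nt>1$, we can fix
$\varepsilon>0$ so small that
\[ Z:=\pi_0/z_0+\pi_1/z_1>1. \]
For $0<\zeta<1$ define vectors
\[ f_0=\big(\zeta\sqrt{\pi_0},\,\sqrt{\pi_1}\big)^T
   \qquad\qquad
   f_1=\big(\zeta\sqrt{\pi_1},\,-\sqrt{\pi_0}\big)^T. \]
Fix $0<\kappa<\min_a\sigma_a^n$. Put $C(a\cdots a)=\kappa\sigma_a^{-n}f_af_a^*$ for
the two constant strings and $C(x)=0$ otherwise, and complete. The first block of the
prediction is $\kappa\diag(\zeta^2,1)$. The evidence $\tau=\diag(1,0,0)$ commutes with
the prediction, and the posterior of the coin is $\pi$. By (E1) the divergence before
the step is $-\ln(\kappa\zeta^2)$.

After the step the first block is $\kappa W$, with $W=z_0f_0f_0^*+z_1f_1f_1^*$. We have
$\det W=z_0z_1\zeta^2$. As $\zeta\to0$, the eigenvalues of $W$ satisfy
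\[ \lambda_+\to z_0\pi_1+z_1\pi_0
   \qquad\qquad
   \lambda_-/\zeta^2\to1/Z. \]
Measure the evidence and the new prediction in the eigenbasis of $W$, extended by the
third basis vector. Let $h$ be the probability under $\tau$ of the outcome that belongs
to $\lambda_+$. Then $h\lambda_+\leq W_{11}=O(\zeta^2)$. By data processing and (E1),
the new divergence is at least
\[ h\ln\frac{h}{\kappa\lambda_+}+(1-h)\ln\frac{1-h}{\kappa\lambda_-}
   \;=\;-\ln(\kappa\zeta^2)+\ln Z+o(1). \]
For small $\zeta$ this exceeds the old value. The choice of $\zeta$ does not depend on
the divergence.
\end{proof}

For diagonal matrices and $n=t=1$, inequality~\eqref{SchurEqn} at $u=0$ gives
$\sum_y\tau(y)v(y)/v'(y)\leq1$. This is the inequality that Jacobs~\cite{Jacobs21}
derives from the spectral radius estimates of Friedland and Karlin~\cite{FriedlandK75}.

\begin{proof}[Proof of Proposition~\ref{ExactProp}]
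Put $A=\rho/\sigma$ and $F=\tr(\pi\ln A)$. By Theorem~\ref{PearlThm} the infimum is at
least $F$. Every state $\Pi$ on $n$ copies is the joint posterior of a predicate, namely
of $q=S^{-1/2}\Pi S^{-1/2}$ with $S=\sigma^{\otimes n}$. The quotient of the two
validities is then $\tr(\Pi A^{\otimes n})$. So we need states $\Pi$ with average
marginal $\pi$ that make this trace small.

Fix $\varepsilon>0$. Let $Q_m$ project onto the eigenvectors of $\ln(A^{\otimes m})$
with eigenvalue at most $m(F+\varepsilon)$. By the law of large numbers,
$\tr(\pi^{\otimes m}Q_m)\to1$. Let $\Pi_m$ be the normalisation of
$Q_m\pi^{\otimes m}Q_m$. For a state $\omega$ and a projection $Q$, the Cauchy-Schwarz
inequality gives
\[ \|\omega-Q\omega Q\|_1\;\leq\;2\sqrt{1-\tr(\omega Q)}. \]
Hence $\|\Pi_m-\pi^{\otimes m}\|_1\to0$, and the average marginal $\bar\pi_m$ of $\Pi_m$
tends to $\pi$.

Put $l=\lceil\varepsilon m\rceil$ and $\xi=\pi+\frac ml(\pi-\bar\pi_m)$. Since $\pi>0$,
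this $\xi$ is a state for large $m$. The state $\Pi=\Pi_m\otimes\xi^{\otimes l}$ on
$n=m+l$ copies has average marginal exactly $\pi$, and
\[ \frac1n\ln\tr(\Pi A^{\otimes n})
   \;\leq\;\frac{m(F+\varepsilon)+l\ln\|A\|}{m+l}. \]
Let $m\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AdhikarySGB20} S.~Adhikary, S.~Srinivasan, G.~Gordon and B.~Boots.
Expressiveness and learning of hidden quantum Markov models. \emph{AISTATS}, 2020.

\bibitem{Ando79} T.~Ando. Concavity of certain maps on positive definite matrices and
applications to Hadamard products. \emph{Linear Algebra Appl.} 26:203--241, 1979.

\bibitem{AudenaertD15} K.~Audenaert and N.~Datta. $\alpha$-$z$-R\'enyi relative
entropies. \emph{J. Math. Phys.} 56:022202, 2015.

\bibitem{BaumE67} L.~Baum and J.~Eagon. An inequality with applications to statistical
estimation for probabilistic functions of Markov processes and to a model for ecology.
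\emph{Bull. Amer. Math. Soc.} 73:360--363, 1967.

\bibitem{BaumPSW70} L.~Baum, T.~Petrie, G.~Soules and N.~Weiss. A maximization technique
occurring in the statistical analysis of probabilistic functions of Markov chains.
\emph{Ann. Math. Statist.} 41:164--171, 1970.

\bibitem{ChiribellaDP09} G.~Chiribella, G.~M.~D'Ariano and P.~Perinotti. Theoretical
framework for quantum networks. \emph{Phys. Rev. A} 80:022339, 2009.

\bibitem{DempsterLR77} A.~Dempster, N.~Laird and D.~Rubin. Maximum likelihood from
incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B} 39:1--38, 1977.

\bibitem{FriedlandK75} S.~Friedland and S.~Karlin. Some inequalities for the spectral
radius of non-negative matrices and applications. \emph{Duke Math. J.} 42:459--490, 1975.

\bibitem{FujiiK89} J.~I.~Fujii and E.~Kamei. Relative operator entropy in noncommutative
information theory. \emph{Math. Japon.} 34:341--348, 1989.

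\bibitem{Hayashi02} M.~Hayashi. Optimal sequence of quantum measurements in the sense of
Stein's lemma in quantum hypothesis testing. \emph{J. Phys. A} 35:10759--10773, 2002.

\bibitem{HiaiP91} F.~Hiai and D.~Petz. The proper formula for relative entropy and its
asymptotics in quantum probability. \emph{Comm. Math. Phys.} 143:99--114, 1991.

\bibitem{Jacobs21} B.~Jacobs. Learning from what's right and learning from what's wrong.
\emph{MFPS}, 2021. arXiv:2112.14045.

\bibitem{JacobsS23} B.~Jacobs and D.~Stein. Pearl's and Jeffrey's update as modes of
learning in probabilistic programming. arXiv:2309.07053, 2023.

\bibitem{Keyl06} M.~Keyl. Quantum state estimation and large deviations.
\emph{Rev. Math. Phys.} 18:19--60, 2006.

\bibitem{KimuraKH25} T.~Kimura, K.~Kato and M.~Hayashi. Structured quantum learning via em
algorithm for Boltzmann machines. arXiv:2507.21569, 2025.

\bibitem{LinCL21} C.-M.~Lin, H.-C.~Cheng and Y.-H.~Li. Maximum-likelihood quantum state
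tomography by Cover's method with non-asymptotic analysis. arXiv:2110.00747, 2021.

\bibitem{LinPSV23} W.~Lin, G.~Piliouras, R.~Sim and A.~Varvitsiotis. Learning in quantum
common-interest games and the separability problem. arXiv:2302.04789, 2023.

\bibitem{LipkaCRTK24} P.~Lipka-Bartosik, C.~Chubb, J.~Renes, M.~Tomamichel and K.~Korzekwa.
Quantum dichotomies and coherent thermodynamics beyond first-order asymptotics.
\emph{PRX Quantum} 5:020335, 2024.

\bibitem{MurkTMS26} S.~Murk, I.~Tan, F.~M\"uller and D.~\v{S}afr\'anek. Connecting quantum
tomography and quantum retrodiction. arXiv:2606.23777, 2026.

\bibitem{NielsenGRSYB21} E.~Nielsen, J.~Gamble, K.~Rudinger, T.~Scholten, K.~Young and
R.~Blume-Kohout. Gate set tomography. \emph{Quantum} 5:557, 2021.

\bibitem{PinzonP25} C.~Pinz\'on and C.~Palamidessi. Jeffrey's update rule as a minimizer of
Kullback-Leibler divergence. arXiv:2502.15504, 2025.

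\bibitem{RehacekHKL07} J.~\v{R}eh\'a\v{c}ek, Z.~Hradil, E.~Knill and A.~Lvovsky. Diluted
maximum-likelihood algorithm for quantum tomography. \emph{Phys. Rev. A} 75:042108, 2007.

\bibitem{ScandiADS23} M.~Scandi, P.~Abiuso, J.~Surace and D.~De~Santis. Quantum Fisher
information and its dynamical nature. arXiv:2304.14984, 2023.

\bibitem{SraH15} S.~Sra and R.~Hosseini. Conic geometric optimization on the manifold of
positive definite matrices. \emph{SIAM J. Optim.} 25:713--739, 2015.

\bibitem{SrinivasanGB18} S.~Srinivasan, G.~Gordon and B.~Boots. Learning hidden quantum
Markov models. \emph{AISTATS}, 2018.

\bibitem{VishnuSKB25} A.~Vishnu, A.~Shastry, D.~Kashyap and C.~Bhattacharyya. Density
operator expectation maximization. arXiv:2507.22786, 2025.

\bibitem{Yu10} Y.~Yu. Monotonic convergence of a general algorithm for computing optimal
designs. \emph{Ann. Statist.} 38:1593--1606, 2010.

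\end{thebibliography}

\end{document}
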